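# The Cost of Bounded Width for Value Functions of Parametric Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Engelen, Pérez and Rao translate arithmetic circuits into parametric Markov chains (pMCs) in order to represent partial derivatives of value functions up to an affine rescaling. Their chains have quasi-polynomial size and constant pathwidth. They are also acyclic, so they represent polynomials. We show that this combination of size and width cannot be extended to rational functions. For every fixed $w$, we give simple pMCs with at most $n$ states and a partial derivative that has a linear-size pMC of pathwidth $O(w)$, but needs size $2^{\Omega(n^{1/(10w+11)})}$ at pathwidth $w$. The bound is unconditional. It holds against simple pMCs with arbitrary cycles and arbitrary real polynomial labels, written as sums of monomials, and for every uniform error below $1/2$. For value functions of simple pMCs whose cycles all pass through the initial state, the worst-case cost of reducing the pathwidth to a constant $w\ge4$ is then $2^{n^{\Theta(1/w)}}$. The main tool is a procedure that determines the minimum cost of an arborescence in a graph of pathwidth $w$ in $O(w)$ rounds of linear comparisons, with polynomially many per round for fixed $w$.

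***Keywords—*** Markov chains, Parameters, Pathwidth, Lower bounds.

## 1 Introduction

In a parametric Markov chain (pMC), transition probabilities are polynomials in a set of parameters. The probability of reaching the target is then a rational function, called the value function. Its partial derivatives govern monotonicity [17] and drive gradient-based parameter synthesis, where they are represented by weighted automata [10].

Engelen, Pérez and Rao [7] proposed to represent a derivative by another pMC, in the form $\beta+Ng'$, where $g'$ is a value function and $\beta,N$ are constants. They first reduce the depth of a circuit for the derivative. They then apply the theorem of Ben-Or and Cleve [3], the algebraic version of Barrington's theorem [2], to get a branching program of width 4. Finally, they remove negative coefficients with a trick of Chonev [4]. The resulting chain has quasi-polynomial size. It consists of layers of eight states joined by short disjoint paths, so its pathwidth is bounded by an absolute constant.

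This chain is acyclic, so its value functions are polynomials. The proof of [7, Theorem 10] therefore covers derivatives that are polynomials, such as those of acyclic pMCs. In general it yields separate chains for a numerator and a denominator. That suffices for questions about signs, but representing the derivative itself takes one more division. Cycles can divide, so it is natural to ask: *can one keep constant width and quasi-polynomial size by allowing cycles in the new chain?*

Width lower bounds are known for monotone computation without division. Arvind, Joglekar and Srinivasan [1] proved a width hierarchy for monotone circuits. Dörfler and Rogovskyy [5] recently proved one for monotone algebraic branching programs (ABPs), with bounds of the form $2^{\Omega(n^{1/(w-2)})}$. Both arguments examine which monomials occur, and they do not answer the question. The offset $\beta$ allows arbitrary cancellation, which is why the construction of [7] works. Division can also save an exponential factor over monotone circuits [8]. Hrubeš and Yehudayoff [11] use Newton polytopes to obtain bounds that survive division, but their shadow bounds are bounds on formula size, and the polynomials we need have formulas of linear size.

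**Contributions.** We answer the question negatively. For every $w$, we construct simple pMCs of pathwidth $O(w)$ with a partial derivative that simple pMCs of pathwidth $w$ cannot even approximate, unless their size is $2^{n^{\Omega(1/w)}}$ (Theorem 2). The derivative is itself the value function of a linear-size pMC, so width is the only obstacle. Thus the constant-width hierarchy, which for acyclic pMCs collapses up to rescaling and a quasi-polynomial blow-up, is infinite once cycles are allowed.

For simple pMCs whose cycles all pass through the initial state, the bound is tight up to the constant in the exponent when $4\le w\le(\log n)^{1/3}$ (Theorem 3). The method also gives a monotone ABP lower bound like that of [5], with a smaller exponent but for every nonzero multiple of the hard polynomial (Theorem 4). None of this affects the reduction in [7] from monotonicity to the never-worse relation, which needs only signs.

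For the proof, we let the parameters tend to zero at different rates. As in Freidlin–Wentzell theory [9], the limit of a value function is then governed by minimum-cost arborescences. We count the rounds of parallel comparisons needed to determine their cost, in the spirit of the parallel lower bounds of Mulmuley and Shah [14]. Pathwidth $w$ makes $O(w)$ rounds sufficient, and our examples need more.

## 2 Preliminaries

We mostly follow the notation of [7]. The parameters are $\boldsymbol x=(x_1,\dots,x_m)$, and *the cube* is $(0,1)^m$.

### 2.1 Polynomials and their orders

For $\theta\in\mathbb R_{>0}^m$ and $\tau\in(0,1)$, write $\tau^\theta=(\tau^{\theta_1},\dots,\tau^{\theta_m})$. The *order* of a nonzero $f\in\mathbb R[\boldsymbol x]$ is
$$\nu_\theta(f)=\min\{\langle\alpha,\theta\rangle:\alpha\in\operatorname{supp}(f)\}.$$
It is concave in $\theta$, and $\nu_\theta(ff')=\nu_\theta(f)+\nu_\theta(f')$.

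Call $\theta$ *generic* if its coordinates are linearly independent over $\mathbb Q$. Generic points are dense. At a generic point a single monomial attains the minimum, and its coefficient is positive if $f$ is positive on the cube. For such polynomials and generic $\theta$, we thus have $\nu_\theta(f+f')=\min(\nu_\theta(f),\nu_\theta(f'))$.

### 2.2 Arborescences

A *rooted graph* is a loopless directed graph with a root $\circ$ that has no outgoing edges and is reachable from every vertex. An *arborescence* chooses one outgoing edge for each non-root vertex without creating a cycle. Given nonnegative edge costs, $\operatorname{opt}(G)$ is the least cost of an arborescence. Subtracting a number from all edges leaving one vertex lowers $\operatorname{opt}(G)$ by that number.

A *path decomposition* is a sequence of sets of non-root vertices, called bags. Each non-root vertex must lie in a nonempty interval of bags, and the ends of each edge not entering the root must share a bag. The *pathwidth* is the least possible size of a largest bag, minus one. One never needs more bags than there are non-root vertices.

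**Lemma 1** (From [6]). *For each non-root vertex $u$, choose a cheapest outgoing edge, called its pointer, and let $\pi(u)$ be its cost. Suppose the pointers contain a cycle $C$. Contract $C$ to one vertex, discard loops, and add $\sum_{v\in C\setminus\{u\}}\pi(v)$ to each edge that leaves $C$ from $u$. Then $\operatorname{opt}$ is unchanged.*

We also need a min-plus version of state elimination (cf. [8]).

**Lemma 2.** *Let $K$ be a set of vertices containing $\circ$, and suppose every vertex has a path of cost zero into $K$. Then $\operatorname{opt}(G)$ equals the optimum of the graph on $K$ whose edge costs are the distances in $G$.*

*Proof.* First replace all costs by distances. This preserves the optimum: expanding the edges of a new arborescence into shortest paths gives a subgraph of no greater cost in which every vertex reaches $\circ$.

Now delete the vertices $u\notin K$ one at a time. Let $p\in K$ be at distance zero from $u$. An arborescence without $u$ extends by $u\to p$ at no cost. Conversely, take an arborescence containing $u\to b$. If its path from $p$ to $\circ$ enters $u$, redirect that entering edge to $b$. Redirect all other edges entering $u$ to $p$, and delete $u$. The result is an arborescence, and by the triangle inequality its cost is no greater. ∎

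### 2.3 Parametric Markov chains

A pMC $\mathcal M=(S,P)$ has labels $p_{ij}\in\mathbb R[\boldsymbol x]$, an absorbing target $\top$ and an absorbing sink $\bot$. The other states, including the initial state $1$, are *transient*, and each has a path to $\top$ or $\bot$. We call $\mathcal M$ *simple* if, throughout the cube, its nonzero labels are positive and each row of $P$ sums to one. In [7], valuations outside the cube must also violate these conditions. That can be enforced by one unreachable state per parameter, and plays no role here.

The *value function* $g_1$ is the probability of reaching $\top$ from state $1$. The *graph of $\mathcal M$* is obtained by merging $\top$ and $\bot$ into a root, adding up parallel labels, and dropping loops and zero labels. The pathwidth of $\mathcal M$ is that of its graph. The next statement is the directed matrix-tree theorem combined with Cramer's rule.

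**Theorem 1** (See [9, Chapter 6]). *Let $\mathcal M$ be simple. Let $D$ be the sum, over all arborescences of its graph, of the product of their labels. Then $g_1=D_\top/D$ on the cube for some polynomial $D_\top$.*

**Size and representation.** The *size* $\#\mathcal M$ is the total number of monomials in the labels. We do not charge for degrees or coefficients, so our lower bounds apply in particular to the sum-of-products encoding of [7].

A simple pMC *represents* $f$ if $f=\beta+Ng_1$ for some $\beta,N\in\mathbb R$. It *approximates* $f\colon(0,1)^m\to[0,1]$ if, for some $\beta,N\in\mathbb R$,
$$\sup_{(0,1)^m}|f-\beta-Ng_1|<\tfrac12 .$$
This is a weak requirement, since a constant already achieves error $1/2$.

### 2.4 Query schemes

An *$(r,B)$-scheme* on an open set $\Omega\subseteq\mathbb R^m$ examines an unknown $\theta\in\Omega$ in $r$ rounds. In each round it chooses at most $B$ linear forms, depending only on earlier answers, and learns whether each is negative, zero or positive at $\theta$. Computation between rounds is free. A *cell* is the set of all points of $\Omega$ that produce a given sequence of answers.

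A quantity is *known* if the answers so far determine a linear form with integer coefficients that equals the quantity at every $\theta$ consistent with them. Sums and differences of known quantities are known, and comparing two of them takes one query.

## 3 Value functions of restart chains

A *restart pMC* is a simple pMC in which every cycle of transient states passes through state $1$. In this section we define our hard examples, which are restart pMCs, and state the main results.

### 3.1 Gadgets

A *gadget* is an acyclic piece of a chain with an entry state, a success exit and a failure exit. The basic gadget is one state that succeeds with probability $p$ and fails with probability $1-p$. Gadgets with a common failure exit can be combined in two ways. Putting them in series multiplies their success probabilities. Choosing one uniformly from a new entry state averages them.

A gadget built with $e$ levels of products and $e$ levels of averages has a path decomposition with bags of size $3e+3$, exits included. To see this, list its basic gadgets from left to right. Give each a bag containing the failure exit and the entries and success exits of all gadgets that contain it. Descending through a product adds at most two states, and descending through an average adds one.

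The *race* between gadgets with success probabilities $U$ and $V$ is the following restart pMC. State $1$ enters each gadget with probability $1/2$. Failures return to state $1$, and the two success exits are $\top$ and $\bot$. Its value function is $U/(U+V)$. If both gadgets have $e$ levels of each kind, its pathwidth is at most $3e+1$.

### 3.2 The hard chains

Fix $k\ge1$. We use a variant of the nested polynomials of [1]. Let $A_0$ be a single parameter, and let
$$A_{j+1}=\prod_{i=1}^k\frac{A_j^{(i,0)}+A_j^{(i,1)}}2,$$
where the $2k$ copies of $A_j$ use disjoint parameters. By induction, $A_j$ has a gadget with at most $2(2k)^j-1$ states besides its exits.

Let $A$ and $A'$ be copies of $A_d$ on disjoint parameters. Their race has value function
$$h_{d,k}=\frac{A}{A+A'}.$$
Obtain $\mathcal M_{d,k}$ by sending the success of $A$ to a new state, which moves to $\top$ with probability $y$ and to $\bot$ with probability $1-y$. Then $g_1=y\,h_{d,k}$, and so $\partial g_1/\partial y=h_{d,k}$.

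The restart pMC $\mathcal M_{d,k}$ has at most $5(2k)^d$ states and pathwidth at most $3d+2$. Each transient state tosses either a fair coin or a coin whose bias is a parameter used nowhere else.

**Example 1.** For $d=1$ and $k=2$, the derivative is
$$\frac{(x_1+x_2)(x_3+x_4)}{(x_1+x_2)(x_3+x_4)+(x_5+x_6)(x_7+x_8)}.$$
In general, $A$ and $A+A'$ have formulas of linear size and logarithmic depth. By [7, Theorem 8 and Lemma 2], each is represented by a polynomial-size pMC whose pathwidth is an absolute constant. Only their quotient is hard.

**Theorem 2.** *There is a function $\kappa(w)=(w+1)^{O(w)}$ with the following property. Let $w,k\ge1$ and $d=10w+11$. Every simple pMC $\mathcal M'$ of pathwidth at most $w$ that approximates the partial derivative $\partial g_1/\partial y=h_{d,k}$ of $\mathcal M_{d,k}$ satisfies*
$$\#\mathcal M'\ge2^{k/\kappa(w)}-2.$$

We prove this in Sections 4 and 5. First we show that its dependence on $w$ has the right form. Let $\sigma(n,w)$ be the least $s$ such that the value function of every restart pMC of size at most $n$ is represented by a simple pMC of size at most $s$ and pathwidth at most $w$.

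**Theorem 3.** *For all sufficiently large $n$ and $4\le w\le(\log n)^{1/3}$, we have $\sigma(n,w)=2^{n^{\Theta(1/w)}}$, with absolute implied constants. The same holds if representation is replaced by approximation, or by equality of value functions.*

*Proof.* For the lower bound, take $d=10w+11\le13w$ and $k=\lfloor\frac12(n/15)^{1/d}\rfloor$. The race for $h_{d,k}$ has size at most $n$. Moreover,
$$\log\frac{k}{\kappa(w)}\ge\frac{\log n}{13w}-O(w\log w)=\Omega\!\left(\frac{\log n}{w}\right),$$
so Theorem 2 gives the claim.

The upper bound uses the standard recursive expansion of a matrix power (cf. [13, Corollary 5]). Let $\hat P$ be the transition matrix with all transitions into state $1$ removed. It has $n'\le n$ rows, and no cycles other than the loops at $\top$ and $\bot$. Put $e=\lfloor(w-1)/3\rfloor\ge w/6$ and $b=\lceil n^{1/e}\rceil$. Then $g_1=U/(U+V)$, where $U=\hat P^{b^e}(1,\top)$ and $V=\hat P^{b^e}(1,\bot)$.

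Each entry of $\hat P^{b^{j+1}}$ is a sum of $(n')^{b-1}$ products of $b$ entries of $\hat P^{b^j}$. Replace these sums by averages. This gives gadgets for $U/C$ and $V/C$, with the same constant $C$ and with $e$ levels of each kind. Their race has value function $g_1$, pathwidth at most $3e+1\le w$, and size $n^{O(be)}=2^{n^{O(1/w)}}$. ∎

## 4 From rounds of comparisons to size

Define $q_0(\theta)=\theta$ and $q_{j+1}=\sum_{i=1}^k\min\bigl(q_j^{(i,0)},q_j^{(i,1)}\bigr)$ on disjoint coordinates, so that $q_j$ is the order of $A_j$. Let $\Delta_d=q_d-q'_d$ be the difference of the orders of $A$ and $A'$. Then
$$\lim_{\tau\to0}h_{d,k}(\tau^\theta)=\begin{cases}1&\text{if }\Delta_d(\theta)<0,\\0&\text{if }\Delta_d(\theta)>0.\end{cases}\tag{1}$$
We first show that the sign of $\Delta_d$ is hard to learn in $d$ rounds. The ambient space may have further coordinates that $\Delta_d$ ignores.

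**Lemma 3.** *Let $\Omega$ be an open set containing a point at which all arguments of $\Delta_d$ have the same value $\lambda$. If $B<2^k$, then every $(d,B)$-scheme on $\Omega$ has a cell containing a convex open set on which $\Delta_d$ takes both signs.*

*Proof.* We use induction on $d$. For $d=0$, take a small ball around the given point.

For $d\ge1$, split the arguments into the groups of $2k$ that feed the innermost copies of $q_1$. Thus
$$\Delta_d(\theta)=\Delta_{d-1}\bigl(q_1(\theta^{(1)}),q_1(\theta^{(2)}),\dots\bigr).$$
On each group, $q_1$ is the minimum of $2^k$ pairwise non-proportional linear forms, each of which sums one selected coordinate from every pair. The first round has fewer than $2^k$ queries. For each group $j$, we can therefore pick one of these forms, $\ell_j$, so that no first-round query restricts on that group to a nonzero multiple of $\ell_j$.

Let $E$ be the affine subspace on which $\ell_j=k\lambda$ for all $j$. A linear form that vanishes on $E$ is a combination of the $\ell_j$. Hence no nonzero first-round query vanishes on $E$.

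Consider the points of $E\cap\Omega$ at which each selected coordinate is strictly smaller than its partner. They form a relatively open subset of $E$. It is nonempty, as we see by slightly raising the unselected coordinates of the given point. Choose a point $p$ in it at which no nonzero first-round query vanishes.

On a small ball $\Omega'\subseteq\Omega$ around $p$, the first-round answers are constant and $\Delta_d=\Delta_{d-1}(\ell_1,\ell_2,\dots)$. Extend the $\ell_j$ to a system of linear coordinates. All $\ell_j$ equal $k\lambda$ at $p$, so the induction hypothesis applies to the remaining rounds on $\Omega'$. ∎

The other half of the argument is the following lemma, whose proof we defer to Section 5.

**Lemma 4.** *Let $G$ be a rooted graph without parallel edges, with at most $s$ non-root vertices and pathwidth at most $w$, where $w\ge1$. Suppose its edge costs are known and nonnegative. Then $\operatorname{opt}(G)$ can be made known in $10(w+1)$ rounds of at most $(s+2)^{\kappa(w)}$ queries each, where $2\le\kappa(w)=(w+1)^{O(w)}$.*

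*Proof of Theorem 2.* Let $s=\#\mathcal M'$, and suppose $(s+2)^{\kappa(w)}<2^k$. Write $g'_1=D_\top/D$ as in Theorem 1. For $\theta\in\Omega=\mathbb R_{>0}^m$, let the cost of each edge in the graph $G$ of $\mathcal M'$ be the order of its label. For generic $\theta$, we then have $\nu_\theta(D)=\operatorname{opt}(G)$.

One round of at most $s^2$ queries, comparing the monomials within each label, makes the costs known. With Lemma 4, this gives a scheme with $d=10w+11$ rounds after which $\operatorname{opt}(G)$ is known. By Lemma 3, there are an open set $O$ and an integer vector $\alpha$ such that $\operatorname{opt}(G)=\langle\alpha,\theta\rangle$ on $O$, and $\Delta_d$ takes both signs on $O$.

Let $\theta\in O$ be generic. By rational independence, the monomial of least order in $D$ is $\boldsymbol x^\alpha$. Since $0\le D_\top\le D$ on the cube, $D_\top$ has no monomial of smaller order. Writing $[\boldsymbol x^\alpha]$ for the coefficient of $\boldsymbol x^\alpha$, we get
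$$\lim_{\tau\to0}g'_1(\tau^\theta)=\frac{[\boldsymbol x^\alpha]D_\top}{[\boldsymbol x^\alpha]D}.$$
This limit is the same for all generic $\theta\in O$. By (1), the limit of $h_{d,k}$ is $1$ for some of them and $0$ for others. So the error is at least $1/2$ for all $\beta$ and $N$, a contradiction. ∎

The two lemmas also apply to branching programs. A *monotone ABP of width $W$* is a layered acyclic graph with one source, one sink and at most $W$ vertices per layer, whose edge labels are polynomials with nonnegative coefficients. It computes the sum, over source–sink paths, of the product of their labels.

**Theorem 4.** *Let $d=20W+11$, and let $H$ be any nonzero real polynomial. The labels of a monotone ABP of width $W$ computing $H\cdot(A+A')$ contain at least $2^{k/\kappa(2W)}-2$ monomials in total.*

*Proof.* Discard zero labels and all vertices on no source–sink path. Use orders as costs, make the sink the root, and add a zero-cost edge from each inner vertex to the source. The pathwidth is at most $2W$. By Lemma 2, the optimum is the source–sink distance, which is $\nu_\theta(H)+\min(q_d,q'_d)$.

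Suppose the bound fails. As above, this sum is then linear on a convex open set $O$ on which $\Delta_d$ takes both signs. Both summands are concave, so $\min(q_d,q'_d)$ is affine on $O$. On one open part of $O$ it depends only on the coordinates of $A$, and on another only on those of $A'$. It is therefore constant on $O$. But it increases strictly in the direction $(1,\dots,1)$, a contradiction. ∎

## 5 Arborescences in few rounds

It remains to prove Lemma 4. We put the graph in a normal form and reduce its width by one every five rounds. Cutting a long product into minimal factors on which a rank drops is an idea familiar from factorization forests [15]. Related rank arguments for tropical matrices appear in [12].

### 5.1 Strips

A *strip* of width $W$ and length $s$ is a rooted graph without parallel edges whose non-root vertices are partitioned into *cuts* $X_1,\dots,X_s$ of size at most $W$. Each cut is split as $X_t=R_t\sqcup L_t$, and

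- edges from $R_t$ end in $R_{t+1}\cup L_t\cup\{\circ\}$;
- edges from $L_t$ end in $L_{t-1}\cup R_t\cup\{\circ\}$.

We put $X_0=X_{s+1}=\emptyset$. One may picture a vertex of $R_t$ as a rightward crossing of the $t$-th of $s$ vertical lines, and a vertex of $L_t$ as a leftward crossing. In particular, the visits of any walk to $X_t$ alternate between $R_t$ and $L_t$. An edge inside a cut is a *turn*.

**Lemma 5.** *Let $G$ be a strip of width $W\ge1$ and length $s$, with known nonnegative costs. Five rounds of at most $(s+2)^{(W+1)^{O(W)}}$ queries determine a strip $G'$ of width $W-1$ and length at most $s$, with known nonnegative costs, such that $\operatorname{opt}(G)-\operatorname{opt}(G')$ is known.*

*Proof of Lemma 4, given Lemma 5.* Take a path decomposition with at most $s$ bags of size at most $w+1$. For each vertex $v$ of the $t$-th bag, create copies $v_t^+\in R_t$ and $v_t^-\in L_t$. Add zero-cost edges $v_t^+\leftrightarrow v_t^-$, $v_t^+\to v_{t+1}^+$ and $v_{t+1}^-\to v_t^-$ wherever these copies exist. Replace each original edge $u\to v$ by $u_t^+\to v_t^-$ for some bag $t$ containing both ends. Attach each edge into the root to any copy of its tail.

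The result is a strip of width $2(w+1)$. By Lemma 2, applied to the root and one copy of each vertex, it has the same optimum. Apply Lemma 5 until the width is zero, at which point the optimum is zero. ∎

### 5.2 Narrow and wide blocks

For $0\le i<j\le s+1$, the *block* $[i,j]$ is the subgraph induced by $X_i\cup\dots\cup X_j\cup\{\circ\}$. Write $\delta$ for distance within the block. A set $Z$ of its non-root vertices is a *rightward bottleneck* if
$$\delta(a,b)=\min_{z\in Z}\bigl(\delta(a,z)+\delta(z,b)\bigr)\qquad\text{for all }a\in R_i,\ b\in R_j,$$
where $\min\emptyset=\infty$. *Leftward bottlenecks* are defined in the same way, with $a\in L_j$ and $b\in L_i$. For $i\le t\le j$, the set $R_t$ is a rightward bottleneck and $L_t$ is a leftward one. The block is *narrow* if it has a bottleneck of each kind with total size less than $W$. Otherwise it is *wide*.

To break ties, number the edges and give the $i$-th edge an additional infinitesimal cost $2^i\varepsilon$. This makes shortest paths and cheapest matchings unique. We use it only to select paths and matchings: distances and bottlenecks refer to the actual costs.

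For each $t$, take the cheapest perfect matching from $R_t$ to $R_{t+1}$ and the cheapest one from $L_{t+1}$ to $L_t$, whenever they exist. Call their edges *regular* and all other edges *irregular*. The regular edges form vertex-disjoint paths.

**Lemma 6.** *There is a bound $\Gamma=(W+1)^{O(W)}$ such that every shortest path within a wide block has at most $\Gamma$ irregular edges.*

*Proof.* Let $[i,j]$ be wide, and let $x\in R_t$ with $i\le t\le j$. Since $L_t$ is a leftward bottleneck, $R_t\setminus\{x\}$ is not a rightward one. So some shortest path from a vertex of $R_i$ to a vertex of $R_j$ meets $R_t$ only in $x$. By alternation, it meets $X_t$ only in $x$. Fix such a path and call it the *owner* of $x$. Vertices of $L_t$ likewise have owners, which run from $L_j$ to $L_i$. There are at most $W^2$ owners in total.

*Shortest paths have few turns.* Suppose a shortest path $P$ has a turn $x\to y$ in $X_t$ and a later turn $x'\to y'$ in $X_{t'}$. Suppose also that $x,x'$ have the same owner $Q$, and that $y,y'$ have the same owner $Q'$. Then $t\ne t'$, because $Q$ meets $X_t$ only once.

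The paths $Q$ and $Q'$ cross the block in opposite directions, so one of them visits $X_t$ before $X_{t'}$. If $Q$ does, then $P$ and $Q$ coincide from $x$ to $x'$, by uniqueness of shortest paths. So $Q$ contains both $x$ and $y$, which is impossible. If $Q'$ does, then $P$ and $Q'$ coincide from $y$ to $y'$. So $Q'$ contains both $x'$ and $y'$, which is also impossible. Hence distinct turns of $P$ have distinct pairs of owners, and $P$ has at most $W^4$ turns.

*Between turns, most edges are regular.* Fix a shortest path $P$. Cut $P$ and all owners at their turns, drop any edge into the root, and call the rightward pieces *runs*. There are $\rho\le(W^2+1)(W^4+1)$ runs. Each is a shortest path, and together they cover $R_i,\dots,R_j$.

Call a step $t\in\{i,\dots,j-1\}$ *critical* if a run ends in $R_t$, or a run starts in $R_{t+1}$, or two runs meet in exactly one of $R_t$ and $R_{t+1}$. By uniqueness, the cuts in which two runs meet form an interval. So at most $\rho^2+\rho$ steps are critical. At every other step, the edges used by the runs form a perfect matching from $R_t$ to $R_{t+1}$.

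Over a maximal interval of non-critical steps, these matchings form disjoint paths, which we call *tracks*. Each track is part of a run and is therefore a shortest path. Number the vertices of each $R_t$ in the interval by their tracks. The cheapest matching at step $t$ then becomes a permutation $\mu_t$ of at most $W$ elements.

Suppose $\mu_t$ differs from the identity at $W!$ of these steps. Two of the $W!+1$ prefix products of those permutations coincide. So a nonempty consecutive subsequence of them has product equal to the identity. Use the cheapest matchings at the steps of this subsequence, and the tracks at all other steps. We obtain paths with the same pairs of endpoints as the tracks, but with strictly smaller total cost after tie-breaking. This contradicts the tracks being shortest paths.

Each rightward piece of $P$ thus has at most $(\rho^2+\rho+1)W!$ irregular edges. The same holds for leftward pieces by symmetry. Adding up over the at most $W^4+1$ pieces, the turns, and a possible edge into the root proves the lemma. ∎

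### 5.3 Reducing the width

*Proof of Lemma 5.* The first two rounds create enough zero-cost paths for Lemma 2 to apply. The next two cut the strip into narrow blocks. The last removes everything except their bottlenecks.

**Rounds 1 and 2: contracting thin cycles.** Call a vertex set *thin* if it has at most one vertex in each $R_t$ and each $L_t$. Consider the following process, in which ties between pointers are broken by a fixed order on the edges. As long as some pointer cycle comprises a thin set of original vertices, contract it by Lemma 1. We call the set of original vertices in a current non-root vertex a *cluster*. Although the process may be long, we claim that two rounds suffice to simulate it.

In Round 1, compare all pairs of edge costs. We show that this leaves few possible clusters, and that it determines the costs of their outgoing edges.

A cluster $C$ with more than one vertex is strongly connected by edges of contracted cycles. It meets an interval of cuts $X_a,\dots,X_b$. By alternation and thinness, it has exactly one vertex $u_t\in R_t$ and one vertex $v_t\in L_t$ in each of them.

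Within $C$, the only way from $X_t$ to $X_{t+1}$ is the edge $u_t\to u_{t+1}$. So this edge was once the pointer of a cluster $C'\subseteq C$ disjoint from $R_{t+1}$. At that time, all edges from $u_t$ into $R_{t+1}$ left $C'$, and the same amount had been added to each. Hence $u_t\to u_{t+1}$ is the cheapest of them in $G$, with ties broken by the fixed order. The same reasoning applies to $v_{t+1}\to v_t$. After Round 1, $C$ is therefore determined by $u_a$ and $v_b$. Call the strongly connected sets of this form, together with the singletons, *candidates*. There are $O(s^2W^2)$ of them.

For $u\in C$, let $T_C(u)$ be the least cost of an arborescence, rooted at $u$, of the subgraph induced by $C$. If $C$ is a cluster, the total amount that has been added to an edge leaving $C$ from $u$ is $T_C(u)$. To see this, take the subgraph induced by $C$ and add one very expensive edge $u\to\circ$. The contractions that formed $C$ are valid in this graph too. They preserve its optimum and leave only the expensive edge.

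For every candidate $C$ and every $u\in C\cap X_t$, the quantity $T_C(u)$ is known after Round 1. Indeed, an arborescence must contain $u_i\to u_{i+1}$ for $a\le i<t$, and $v_{i+1}\to v_i$ for $t\le i<b$. Once these edges are fixed, every walk in $C$ that respects them eventually visits both $u_t$ and $v_t$. So each remaining vertex other than $u$ can take its cheapest edge inside $C$.

In Round 2, for each candidate $C$, compare the quantities $c(u,v)+T_C(u)$ over all edges $u\to v$ leaving $C$, where $c$ denotes cost. We now know the pointer of every possible cluster, and can run the process without further queries.

When it stops, assign new costs to the original strip. An edge inside a cluster gets cost zero. An edge leaving a cluster $C$ gets its cost in the contracted graph minus the pointer cost $\pi(C)$. These costs are known and nonnegative. By Lemmas 1 and 2, the optimum has dropped by the known amount $\sum_C\pi(C)$. We use the new costs from now on.

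Call the union of the clusters on a remaining pointer cycle a *knot*. Following pointers shows that every vertex has a zero-cost path to the root or to a knot. A knot is strongly connected by zero-cost edges and is not thin.

*Every block containing a knot is narrow.* Indeed, suppose the knot contains distinct $x,x'\in R_t$. A walk through $x$ can visit $x'$ at no extra cost, so $R_t\setminus\{x\}$ and $L_t$ are bottlenecks. The case of two vertices in $L_t$ is symmetric.

**Rounds 3 and 4: finding narrow blocks.** In Round 3, compare all perfect matchings at each step, so as to identify the regular edges. Put $\Gamma'=(W+1)\Gamma+2W$. In Round 4, compare the costs of all pairs of walks with at most $2\Gamma'$ irregular edges. A walk is determined by its endpoints and its sequence of irregular edges, so this takes $(s+2)^{(W+1)^{O(W)}}$ queries.

Suppose that $j=i+1$, or that $[i,j-1]$ is wide. Then each shortest path in $[i,j]$ has at most $\Gamma'$ irregular edges. In the first case, it has at most $2W$ edges altogether. In the second, deleting $X_j$ removes at most $2W$ of its edges and leaves at most $W+1$ shortest paths of $[i,j-1]$, to which Lemma 6 applies. So all distances in $[i,j]$ are known, and Round 4 has also decided which sets are its bottlenecks.

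We can therefore carry out the following scan without further queries. Put $i_0=0$, and let $i_h$ be the least $j>i_{h-1}$ for which $[i_{h-1},j]$ is narrow. Blocks starting at $0$ or ending at $s+1$ have empty bottlenecks, so the scan ends with some $i_p=s+1$. For the $h$-th block, choose a rightward bottleneck $Z_h^+$ and a leftward bottleneck $Z_h^-$ of total size less than $W$. Take them to be empty for $h=1$ and $h=p$.

Let $K=\{\circ\}\cup\bigcup_hX_{i_h}$. Every knot meets $K$. Otherwise it would lie strictly inside a chosen block $[i,j]$, and $[i,j-1]$ would already be narrow. Hence every vertex has a zero-cost path into $K$. By Lemma 2, the optimum depends only on the distances between vertices of $K$.

We now build a graph $G^*$ with the same distances on $K$. Its vertices are $K$ and fresh disjoint copies of all the sets $Z_h^\pm$. It has the following edges, where those of infinite cost are omitted.

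- For distinct $a\in X_{i_h}$ and $b\in X_{i_h}\cup\{\circ\}$, there is an edge $a\to b$. Its cost is the smaller of the distances from $a$ to $b$ in blocks $h$ and $h+1$.
- Let block $h$ be $[i,j]$, let $z\in Z_h^+$, and put $m_z=\min_{b\in R_j}\delta(z,b)$. Discard $z$ if $m_z=\infty$. Otherwise, for $a\in R_i$ and $b\in R_j$, there are edges $a\to z$ of cost $\delta(a,z)+m_z$ and $z\to b$ of cost $\delta(z,b)-m_z$.
- Each $z\in Z_h^-$ is treated symmetrically, with $a\in L_j$ and $b\in L_i$.

All these costs are known and nonnegative. Between consecutive visits to $K$, a path of the strip stays in one block. There it returns to the same cut, or reaches $\circ$, or crosses from $R_i$ to $R_j$, or crosses from $L_j$ to $L_i$. In each case $G^*$ has a path of no greater cost. Conversely, each path of $G^*$ between vertices of $K$ has the cost of a walk in the strip. So the distances on $K$ agree. Every new vertex has a zero-cost edge into $K$, and Lemma 2 shows that $G^*$ has the same optimum as the strip.

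**Round 5: removing the old cuts.** Eliminate the vertices $u\in K\setminus\{\circ\}$ from $G^*$ one at a time. First subtract the least outgoing cost $\pi(u)$ from all edges leaving $u$. Then delete $u$, and replace each cost $c(a,b)$ with $a\ne b$ by
$$\min\bigl(c(a,b),\,c(a,u)+c(u,b)\bigr).$$
Costs stay nonnegative. By Lemma 2, the optimum drops by exactly $\pi(u)$.

In $G^*$, edges enter $X_{i_h}$ only from $Z_h^+\cup Z_{h+1}^-$, and leave it only for $Z_{h+1}^+\cup Z_h^-\cup\{\circ\}$. So the sets $X_{i_h}$ are eliminated independently of one another. What remains is a strip $G'$ with $R'_h=Z_h^+$ and $L'_h=Z_h^-$. It has width $W-1$ and, after dropping the empty end cuts, length at most $s$.

Finally, we simulate these eliminations in a single round. Each set $X_{i_h}$ is incident with at most $9W^2$ edges of $G^*$. Every cost that arises while eliminating it is an integer combination of the costs of those edges. One elimination at most triples the sum of the absolute values of the coefficients. Every comparison we might need is thus a combination with coefficients of absolute value at most $2\cdot3^W$. There are $2^{O(W^3)}$ such combinations for each $h$, and we query all of them. ∎

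## 6 Conclusions

The construction of [7] represents polynomial derivatives by pMCs of constant width and quasi-polynomial size. We have shown that a single division makes this impossible, even approximately and even if the new chain may have arbitrary cycles. For value functions of restart pMCs and $4\le w\le(\log n)^{1/3}$, the worst-case size at pathwidth $w$ is $2^{n^{\Theta(1/w)}}$. In particular, any general quasi-polynomial construction must sometimes produce pathwidth greater than $(\log n)^{1/3}$.

We have not optimized the constant in $10w+11$. The range of $w$ is limited by the factor $W!$ in Lemma 6, and we do not know whether that factor is necessary. Our matching upper bound covers restart pMCs only. Finally, the bound for approximation uses valuations arbitrarily close to the boundary of the cube, and does not address approximation on a fixed compact box.
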